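\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{natbib}
\usepackage{enumitem}

\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{Sharp Thresholds for Spurious Surfaces in Spatial Regression With Multiplicative Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A surface observed with multiplicative errors can be fitted by modified least squares on the logarithmic scale. The criterion is nonconvex, and the available spatial theory shows only that one of its local minimizers is good. We ask when there are others. The answer depends on the negative moments of the error $\varsigma$. For a quadratic surface over a planar region, the model used with light detection and ranging (LiDAR) data, the critical order is $2/3$. If $\E\varsigma^{-\kappa}<\infty$ for some $\kappa>2/3$, then for all but a vanishing fraction of true surfaces the criterion has, with high probability, a single stationary point up to scale. If $P(\varsigma\le t)\asymp t^{\kappa}$ with $\kappa<2/3$ and small errors do not cluster, it has at least $n^{1-3\kappa/2-o(1)}$ spurious local minimizers. Over all linear surface models with $p\ge3$ coefficients the sharp order is $(p-2)/(p-1)$. For $p=4$ we show that it rises to $1$ if no exceptional true surface is allowed. The errors may be spatially dependent.
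\end{abstract}

\section{Introduction}

In laser ranging, radar and spectral imaging, the size of a measurement error is often proportional to the quantity being measured. A basic model for such data is
\begin{equation}\label{eq:model}
z_i=x_i^T\theta_0\cdot\varsigma_i,\qquad i=1,\ldots,n,
\end{equation}
where $x_i$ contains functions of the $i$th location and $\varsigma_i>0$ is a random error. \citet{you2023} estimate $\theta_0$ by minimizing the sample variance of the residuals $\log z_i-\log(x_i^T\theta)$, and they use this method to fit a quadratic surface to light detection and ranging (LiDAR) measurements. The criterion, called modified least squares, was introduced by \citet{lim2014} and extended to time series by \citet{you2022}.

The criterion is not convex. The consistency theorems of \citet{you2022,you2023} produce a local minimizer near the truth, but they do not say that a descent algorithm finds it. It is therefore natural to ask whether the criterion has any other local minimizer among the surfaces for which it is defined, namely those that are positive at the sampling sites.

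The classical theory of nonlinear least squares \citep{jennrich1969,wu1981} concerns the global minimizer. For \eqref{eq:model} with independent lognormal errors, \citet{singh2026} recently proved its consistency and asymptotic normality over a compact set of surfaces bounded away from zero. On the question of multiplicity, \citet{demidenko2000} showed that an intrinsically nonlinear sum of squares with unbounded errors has several local minima with positive probability, and gave criteria for recognizing the global one. \citet{reeds1985} showed that extreme observations leave an asymptotically Poisson number of false maxima in the Cauchy location likelihood. \citet{mei2018} match the stationary points of an empirical risk with those of its expectation when the gradient of the loss is uniformly sub-Gaussian. That condition fails here, because the gradient is unbounded as the fitted surface approaches zero.

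We show that this boundary region decides the question, and we find the sharp conditions. A very small observation can hold a fitted surface close to zero at one site, creating a local minimizer far from the truth. A finite moment $\E\varsigma^{-1}$ always prevents this. For most true surfaces, a negative moment of any order above $(p-2)/(p-1)$ is enough, where $p$ is the number of coefficients. For quadratic surfaces in dimension $d\le3$, the exact threshold is $d/(d+1)$. We are not aware of earlier results of this kind for \eqref{eq:model}, even with independent errors.

The uniqueness proof averages over the true parameter by the area formula. This is the idea behind Kac--Rice counts \citep{azais2009,ge2017} and the average Euclidean distance degree \citep{draisma2016}. We evaluate the resulting integral through the gradient map of the logarithmic barrier, a standard object in interior point theory \citep{guler1996}.

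Section \ref{sec:methods} gives the setting and the theorems, and Section \ref{sec:examples} applies them to the LiDAR model. Section \ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Materials and methods}\label{sec:methods}

\subsection{The criterion and its stationary rays}

Let $p\ge2$ and $\Theta_n=\{\theta\in\R^p:x_i^T\theta>0\text{ for all }i\}$. For $\theta\in\Theta_n$, the modified least squares criterion is
\[
S_n(\theta)=\sum_{i=1}^n(r_i-\bar r)^2,\qquad r_i=\log z_i-\log(x_i^T\theta),\qquad \bar r=\frac1n\sum_{i=1}^nr_i .
\]
It is constant on each ray $\{a\theta:a>0\}$. Thus it identifies only the shape of the surface, and the local theory of \citet{you2023} has to be read here with the scale fixed. We count rays rather than points, and write $N_n$ for the number of stationary rays.

The ordinary criterion $L_n(\theta)=\sum_ir_i^2$ satisfies
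\[
L_n(a\theta)=S_n(\theta)+n\{\bar r(\theta)-\log a\}^2 .
\]
Choosing the point with $\bar r=0$ on each ray therefore matches the stationary rays of $S_n$ one-to-one with the stationary points of $L_n$. The matching preserves values, local minimality and global minimality, so our results hold for both criteria.

\subsection{Asymptotic framework and sampling design}

We use the increasing-domain stochastic design of \citet{lahiri2003}. Let $R_0\subset\R^d$ be bounded and open, and let $U_1,U_2,\ldots$ be independent with density $\phi$ on $R_0$. The sites are $s_i=\eta_nU_i$, where $\eta_n^d/n\to1$. The errors are $\varsigma_i=\varsigma(s_i)$ for a random field $\varsigma(\cdot)$ independent of the sites.

The surface is fixed in the rescaled coordinates, so that $x_i=x(U_i)$ for a function $x:\bar R_0\to\R^p$. The true parameter belongs to the open cone
\[
\Theta_+=\{\theta:x(u)^T\theta>0\text{ for all }u\in\bar R_0\}.
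\]
In the \emph{quadratic model}, $x(u)$ lists all monomials of degree at most two. In the \emph{isotropic model}, $x(u)=(1,u^T,\|u\|^2)^T$ and $p=d+2$.

\subsection{Notation and assumptions}

We write $\varsigma$ for a generic error. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. The symbol $\preceq$ is the usual order on symmetric matrices.

\begin{assumption}\label{as:design}(Design)
\begin{enumerate}[label=(\arabic*)]
\item The functions $\phi$ and $x$ are continuous on $\bar R_0$, $\phi$ is positive there, and $\Theta_+$ is nonempty.
\item For some $\gamma>0$, we have $P(|x(U_1)^Tv|\le t)\le Ct^\gamma$ for all $t>0$ and all unit vectors $v$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:error}(Spatially dependent errors)
\begin{enumerate}[label=(\arabic*)]
\item The field is positive and strictly stationary, $\E\varsigma<\infty$, and $\E\varsigma^{-\kappa}<\infty$ for some $\kappa\in(0,1]$.
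\item For all $k\ge2$ and $\tau>0$ there is a constant $C_{k,\tau}$ such that
\[
\Big|\E\prod_{j=1}^kg_j(\varsigma(t_j))-\prod_{j=1}^k\E g_j(\varsigma)\Big|\le C_{k,\tau}a^{-\tau}
\]
whenever $|g_j|\le1$ and the points $t_1,\ldots,t_k$ are at pairwise distance at least $a$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:tail}(Lower tail)
There are $\kappa_1>\kappa_0>0$ such that, for $0<t\le1$ and $s\ne0$,
\[
ct^{\kappa_0}\le P(\varsigma\le t)\le Ct^{\kappa_0},\qquad P(\varsigma(0)\le t,\ \varsigma(s)\le t)\le Ct^{\kappa_1}.
\]
\end{assumption}

Assumption \ref{as:design}-(2) holds for linearly independent polynomials of degree at most $D$, with $\gamma=1/D$ \citep{carbery2001}. Assumption \ref{as:error}-(2) follows from the strong mixing condition of \citet{you2023} when the coefficient decays faster than every power of the distance. This is a faster rate than their local theory needs. Assumption \ref{as:tail} is used only to construct spurious minimizers. Its second part says that very small errors do not cluster.

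\subsection{Asymptotic properties}

Under Assumptions \ref{as:design} and \ref{as:error}, a globally minimizing ray exists with probability tending to one and is consistent for the ray of $\theta_0$ (Lemma \ref{lem:local}). When $N_n=1$, every stationary point therefore gives the right surface shape. We begin with the simplest sufficient condition.

\begin{theorem}\label{thm:all}(Uniqueness for every surface)
Under Assumptions \ref{as:design} and \ref{as:error} with $\kappa=1$, we have $P_{\theta_0}(N_n=1)\to1$ for every $\theta_0\in\Theta_+$.
\end{theorem}

The next two theorems are our main results.

\begin{theorem}\label{thm:most}(Uniqueness for most surfaces)
Let Assumptions \ref{as:design} and \ref{as:error} hold, and suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\kappa>(p-2)/(p-1)$, or
\item the model is quadratic and $\kappa>d/(d+1)$.
\end{enumerate}
Then, for every compact $\Theta_0\subset\Theta_+$,
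\[
\int_{\Theta_0}P_{\theta_0}(N_n\ne1)\,d\theta_0\longrightarrow0 .
\]
\end{theorem}

Equivalently, $P(N_n=1)\to1$ when $\theta_0$ is drawn from any fixed density on $\Theta_+$.

\begin{theorem}\label{thm:many}(Spurious minimizers)
Consider the quadratic model with $d\le3$ or the isotropic model with any $d$. Let Assumptions \ref{as:design}--\ref{as:tail} hold with $\kappa_0<d/(d+1)$. For every $\theta_0\in\Theta_+$ and $\epsilon>0$ there is $c>0$ such that, with probability tending to one, $S_n$ has at least
\[
n^{1-\kappa_0(d+1)/d-\epsilon}
\]
locally minimizing rays on which $S_n\ge\min S_n+cn$.
\end{theorem}

Under Assumption \ref{as:tail}, $\E\varsigma^{-\kappa}$ is finite exactly when $\kappa<\kappa_0$. Hence the exponent in Theorem \ref{thm:most}-(ii) is sharp for $d\le3$. In the isotropic model $d/(d+1)=(p-2)/(p-1)$, so the exponent in Theorem \ref{thm:most}-(i) is sharp for every $p\ge3$.

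\begin{remark}
The exponent has the following informal explanation. A small observation pulls the surface down with a force of order up to $1/\varsigma_i$. The other observations push the resulting dip sideways with a force of order $n$. The surface must stay positive at neighbors a distance $n^{-1/d}$ away, and these act as a lever. The dip is held when $\varsigma_i\ll n^{-1-1/d}$, which happens at about $n^{1-\kappa_0(d+1)/d}$ sites.
\end{remark}

Symmetry can remove the sideways force. Our last result uses this to show that Theorem \ref{thm:most}-(i) does not extend to every $\theta_0$, and that the exponent in Theorem \ref{thm:all} is also sharp.

\begin{theorem}\label{thm:sphere}(An exceptional surface)
Let $d=2$ and $x(u)=(1,\omega(u)^T)^T$, where $\omega$ is continuous and $\omega(U_1)$ is uniform on the unit sphere in $\R^3$. Let $\theta_0=(1,0,0,0)^T$. Suppose that the errors are independent and that Assumptions \ref{as:design}--\ref{as:tail} hold with $\kappa_0<1$. Then the conclusion of Theorem \ref{thm:many} holds at this $\theta_0$ with $n^{1-\kappa_0-\epsilon}$ rays.
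\end{theorem}

\begin{remark}
Adding the smoothly clipped absolute deviation penalty, as in \citet{you2023}, does not remove these minimizers. Far enough along a locally minimizing ray, each nonzero coefficient lies where the penalty is flat, and each zero coefficient minimizes its penalty. Such a point is a local minimizer of the penalized criterion.
\end{remark}

\section{Examples}\label{sec:examples}

The LiDAR model of \citet{you2023} is the quadratic model with $d=2$:
\[
z=(\theta_1+\theta_2u_1+\theta_3u_2+\theta_4u_1^2+\theta_5u_2^2+\theta_6u_1u_2)\,\varsigma .
\]
Its threshold is $2/3$. Let $Z_1,Z_2,\ldots$ be independent standard Gaussian fields with an exponential or Gaussian covariance and a positive nugget. Any pointwise function of finitely many of them satisfies Assumption \ref{as:error}-(2). Indeed, at $k$ well separated sites their law is exponentially close in total variation to the product law.

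For lognormal errors, and for the speckle fields $\varsigma=k^{-1}(Z_1^2+\cdots+Z_k^2)$ with $k\ge3$, the moment $\E\varsigma^{-1}$ is finite and Theorem \ref{thm:all} applies.

For $k=2$, the error is exponential and $\E\varsigma^{-1}=\infty$. All negative moments of order below one are finite, so Theorem \ref{thm:most} applies.

The case $k=1$ arises when a variance surface is fitted to squared Gaussian observations. Because of the nugget, the densities of $(Z_1(0),Z_1(s))$, $s\neq0$, are uniformly bounded, and Assumption \ref{as:tail} holds with $\kappa_0=1/2$ and $\kappa_1=1$. Theorem \ref{thm:many} gives at least $n^{1/4-\epsilon}$ spurious minimizers for every true surface, although $\log\varsigma$ has moments of all orders.

\section{Summary and discussion}\label{sec:discussion}

We have found how many negative moments of the error are needed for modified least squares to have a single stationary ray. For the planar quadratic model the threshold is $2/3$, which separates chi-squared errors with one degree of freedom from those with two. The spurious surfaces nearly vanish at a sampling site. They are therefore invisible to a theory that keeps the fitted surface bounded away from zero.

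Several questions remain open. We do not treat the critical case $\kappa_0=d/(d+1)$, and Theorem \ref{thm:many} gives only a lower bound on the number of minimizers. We do not know whether the quadratic model has exceptional surfaces like the one in Theorem \ref{thm:sphere}. For polynomials of higher degree, Theorem \ref{thm:most}-(i) gives a sufficient condition, but we have not determined the exact threshold.

\appendix
\section{Proofs}

Assumptions \ref{as:design} and \ref{as:error} hold throughout, and $n$ is large. Multiplying all errors by a constant does not change $S_n$. We may thus assume that $\xi=\log\varsigma$ has mean zero, and we work with $L_n$. Both tails of $\xi$ decay exponentially. Let $\sigma^2=\E\xi^2$.

Fix a compact $\Theta_0\subset\Theta_+$ containing $\theta_0$. Constants may depend on $\Theta_0$. Put
\[
h=n^{-1/d},\qquad f_i=x_i^T\theta,\qquad f_{0i}=x_i^T\theta_0\in[c,C],\qquad w_i=1/f_i,\qquad q_i=f_{0i}w_i .
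\]
The same letters without an index refer to a generic independent pair $(U,\varsigma)$. We have $r_i=\xi_i+\log q_i$, and $\theta$ is stationary if and only if
\begin{equation}\label{eq:score}
\sum_{i=1}^nr_iw_ix_i=0 .
\end{equation}
Taking the inner product with $\theta_0-\theta$ gives
\begin{equation}\label{eq:radial}
\sum_{i=1}^nr_i(q_i-1)=0 .
\end{equation}
Distances between sites refer to the $U_i$. We write $O(n^{-\infty})$ for a term that is $O(n^{-\tau})$ for every $\tau$. We need four lemmas.

\begin{lemma}\label{lem:design}
There are events $D_n$, determined by the sites, such that $P(D_n)\to1$ and the following hold on $D_n$.
\begin{enumerate}[label=(\alph*)]
\item For each unit vector $v$, at least $n/2$ indices satisfy $|x_i^Tv|\ge c$. In particular, $n^{-1}\sum_ix_ix_i^T\succeq cI$.
\item For $\theta\in\Theta_n$, $k\in\{1,4\}$ and $\ell_i=|\log(f_i/\|\theta\|)|$,
\[
n^{-1}\sum_i\ell_i^k\le C+n^{-1/3}\max_i\ell_i^k .
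\]
\item Every ball of radius $a\ge h\log^2n$ contains at most $Cna^d$ sites. It contains at least one site if it lies in $R_0$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
Slabs have finite Vapnik--Chervonenkis dimension, so their empirical frequencies are uniformly within $n^{-1/3}$ of their probabilities with probability tending to one \citep{vc1971}. Thus
\[
n^{-1}\#\{i:|x_i^Tv|\le t\}\le Ct^\gamma+n^{-1/3}
\]
for all unit $v$ and $t>0$. A small fixed $t$ gives (a). For $y\ge C$, the fraction of indices with $\ell_i>y$ is at most $Ce^{-\gamma y}+n^{-1/3}$. Integration against $ky^{k-1}$ up to $\max_i\ell_i$ gives (b). For (c), apply the Chernoff bound and a union bound to a grid of cubes of side $ch\log^2n$. \hfill$\square$

\begin{lemma}\label{lem:error}
Let $\mathcal T$ be compact, and let $\psi_\theta(u,\varsigma)\in(-\infty,\infty]$ be continuous in $\theta\in\mathcal T$.
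\begin{enumerate}[label=(\alph*)]
\item If $\sup_\theta|\psi_\theta|$ is integrable, then $n^{-1}\sum_i\psi_\theta(U_i,\varsigma_i)\to\E\psi_\theta$ in probability, uniformly on $\mathcal T$.
\item Suppose that the $\psi_\theta$ have a common integrable lower bound and $\E\psi_\theta>0$ on $\mathcal T$. Then $\inf_{\mathcal T}\sum_i\psi_\theta(U_i,\varsigma_i)>0$ with probability tending to one.
\item Fix $\epsilon>0$ and condition on sites in $D_n$. Uniformly over these sites and over real numbers with $\sum_ia_i^2\le Cn^{-\epsilon}$,
\[
P\Big(\Big|\sum_ia_i\xi_i\Big|>n^{-\epsilon/4}\Big)=O(n^{-\infty}).
\]
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
(a) For a single bounded function, the covariance of two distinct terms tends to zero. This follows from $P(\|U_1-U_2\|\le h^{1/2})\to0$ and Assumption \ref{as:error}-(2). Chebyshev's inequality and truncation give the law of large numbers for every integrable function. Uniformity follows by applying it to the suprema and infima of $\psi_\theta$ over a finite cover of $\mathcal T$ by small balls.

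(b) We use the truncation argument of \citet{wald1949}. The continuous functions $\E\min(\psi_\theta,k)$ increase to $\E\psi_\theta$. By compactness, one of them is positive on all of $\mathcal T$. Now apply (a).

(c) Let $\beta=\epsilon/(16d)$. By Lemma \ref{lem:design}(c) and greedy coloring, the sites split into at most $Cn^{\epsilon/16}$ classes, each with pairwise distances at least $hn^\beta$. Expand the $2k$th power of the sum over one class. In each of the at most $n^{2k}$ terms, truncating the $\xi_i$ at $\pm\log^2n$ changes the expectation by $O(n^{-\infty})$. By Assumption \ref{as:error}-(2), replacing the truncated variables by independent copies has the same cost. The $2k$th moment is thus within $O(n^{-\infty})$ of its value for independent errors, which is at most $C_k(\sum_ia_i^2)^k$. Summing over classes gives $\|\sum_ia_i\xi_i\|_{L^{2k}}\le C_kn^{-7\epsilon/16}$. Markov's inequality with arbitrary $k$ finishes the proof. \hfill$\square$

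\medskip
Let $G_n$ be the event that $n^{-1}\sum_i\xi_i^4\le\E\xi^4+1$ and $n^{-1/\kappa}\le\varsigma_i\le n^2$ for all $i$. It does not depend on $\theta_0$. We have $P(G_n)\to1$ by Lemma \ref{lem:error}(a), since $nP(\varsigma^{-\kappa}>n)\to0$ and $nP(\varsigma>n^2)\to0$.

\begin{lemma}\label{lem:apriori}
On $D_n\cap G_n$, for every $\theta_0\in\Theta_0$, every stationary point satisfies $\max_i|r_i|\le C\log n$ and belongs to
\[
\Omega=\{\theta\in\Theta_n:c\le\|\theta\|\le C,\ \max_iw_i\le n^C\}.
\]
Also, for each fixed $a$, the set $\{L_n\le an\}$ is bounded uniformly in $n$.
\end{lemma}

\noindent\emph{Proof.}
The inner product of \eqref{eq:score} with $\theta_0$ gives $\sum_ir_ie^{r_i}/\varsigma_i=0$. Since $re^r\ge-1$ and $e^r\le1+re^r$,
\[
e^{r_i}\le1+\varsigma_i\sum_j\varsigma_j^{-1}\le n^C .
\]
Hence $w_i=e^{r_i}/z_i\le n^C$.

The inner product with $\theta$ gives $\sum_ir_i=0$, so $|n^{-1}\sum_i\log f_i|\le C$. As $f_i\le C\|\theta\|$, we get $\|\theta\|\ge c$. If $\|\theta\|\ge1$, Lemma \ref{lem:design}(b) gives
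\[
\log\|\theta\|\le C+n^{-1/3}(\log\|\theta\|+C\log n),
\]
so $\|\theta\|\le C$. This also gives $r_i\ge-C\log n$.

Finally, $L_n\le an$ implies $\sum_i\log^2f_i\le Cn$, while at least half of the $f_i$ are at least $c\|\theta\|$. \hfill$\square$

\begin{lemma}\label{lem:local}
There is $\delta>0$ such that, for each $\theta_0\in\Theta_0$, $L_n$ is strictly convex on $\{\|\theta-\theta_0\|\le\delta\}$ with probability tending to one. On $D_n$ it has a global minimizer, and all global minimizers converge to $\theta_0$ in probability.
\end{lemma}

\noindent\emph{Proof.}
Choose $\delta$ so that $1/2\le q\le2$ on these balls. The Hessian of $L_n/n$ is $2n^{-1}\sum_i(1+r_i)w_i^2x_ix_i^T$. It converges uniformly on the ball to $2\E[(1+\log q)w^2xx^T]\succeq cI$.

On $D_n$ the $x_i$ span $\R^p$, so the sublevel sets of $L_n$ are compact subsets of $\Theta_n$, and a minimizer exists. On $D_n\cap G_n$ the minimizers are bounded by Lemma \ref{lem:apriori}. Apply Lemma \ref{lem:error}(b) to $\psi_\theta=r^2-\xi^2$, taken as $+\infty$ when $f\le0$, on a large closed ball with a neighborhood of $\theta_0$ removed. Its mean is $\E\log^2q>0$ or $+\infty$. This proves consistency. \hfill$\square$

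\subsection*{Proof of Theorem \ref{thm:all}}

Let $\psi_\theta=(\xi+\log q)(q-1)$ if $f>0$, and $\psi_\theta=+\infty$ otherwise. This is continuous in $\theta$, and it is negative only when $\log q$ lies between $0$ and $-\xi$. In that case $|\psi_\theta|\le\xi$ if $\xi\ge0$, and $|\psi_\theta|\le|r|e^r/\varsigma\le1/\varsigma$ if $\xi<0$. Thus $\psi_\theta\ge-|\xi|-1/\varsigma$, which is integrable.

For $\theta\ne\theta_0$, the mean of $\psi_\theta$ is $\E[(q-1)\log q]>0$ or $+\infty$. By Lemma \ref{lem:error}(b), with probability tending to one, \eqref{eq:radial} has no solution with $\|\theta\|\le C$ and $\|\theta-\theta_0\|\ge\delta$. Lemmas \ref{lem:apriori} and \ref{lem:local} complete the proof. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:most}}

By decreasing $\kappa$ slightly we may assume $\kappa<1$. Fix a small $\epsilon>0$. Probabilities and expectations in this proof are conditional on sites in $D_n$, and all bounds are uniform over such sites.

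\medskip\noindent\emph{Step 1. The area formula.}
Fix the errors and $\theta$, and regard \eqref{eq:score} as an equation for $\theta_0\in\Theta_n$. The derivative of its left side with respect to $\theta_0$ is $\sum_iw_ix_ix_i^T/f_{0i}$, which is positive definite. Since $\Theta_n$ is convex, there is at most one solution $\theta_0=\Psi(\theta)$. By the implicit function theorem, $\Psi$ is smooth on an open set, with
\[
D\Psi=\Big(\sum_iw_ix_ix_i^T/f_{0i}\Big)^{-1}\sum_i(1+r_i)w_i^2x_ix_i^T .
\]
Let $W=\{\theta:\Psi(\theta)\in\Theta_0,\ \|\theta-\Psi(\theta)\|\ge\delta\}$. Then $\Psi(W)$ is the set of $\theta_0\in\Theta_0$ for which there is a stationary point at distance at least $\delta$. By Lemma \ref{lem:local}, dominated convergence and Fubini's theorem, it suffices to show that
\[
V_n:=\E\big[\operatorname{vol}(\Psi(W))\,1_{G_n}\big]\to0 .
\]

Put $H_k=n^{-1}\sum_iw_i^kx_ix_i^T$ for $k=1,2$. On $G_n$ and for $\theta\in W$, Lemma \ref{lem:apriori} shows that $n^{-1}\sum_i(1+r_i)w_i^2x_ix_i^T$ lies between $\pm(C\log n)H_2$. Since $\operatorname{vol}\Psi(W)\le\int_W|\det D\Psi|$, we obtain
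\begin{equation}\label{eq:area}
V_n\le C(\log n)^p\int_\Omega\pi(\theta)\frac{\det H_2}{\det H_1}\,d\theta,\qquad \pi(\theta)=P(\theta\in W,\ G_n).
\end{equation}
The set $\Omega$ and the matrices $H_k$ do not depend on the errors. On $\Omega$ we have $w_i\ge c$, $H_1\succeq cI$ and $\det H_2\le n^C$. Terms of order $O(n^{-\infty})$ in $\pi$ are therefore negligible in \eqref{eq:area}.

The map
\[
m(\theta)=n^{-1}\sum_iw_ix_i
\]
is the gradient of the strictly concave function $n^{-1}\sum_i\log f_i$. It is thus injective, and $dm=\det H_2\,d\theta$. We will integrate in the variable $m$.

\medskip\noindent\emph{Step 2. A distant stationary point needs a small error at one of a few sites.}
Fix $\theta\in\Omega$. Let $K=n^{-1}\sum_iw_i\ge c$ and $K_*=n^{1/\kappa-1+2\epsilon}$. We claim that
\begin{equation}\label{eq:one}
\pi(\theta)\le Cn^{2\epsilon}(nK)^{-\kappa}\,1\{K\le K_*\}+O(n^{-\infty}).
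\end{equation}
The set $J=\{i:w_i\ge n^{1-\epsilon}K\}$ has at most $n^\epsilon$ elements, and $\sum_{i\notin J}(w_i/(nK))^2\le n^{-\epsilon}$. By Lemma \ref{lem:error}(c), except with probability $O(n^{-\infty})$,
\begin{equation}\label{eq:noise}
\Big\|\sum_{i\notin J}\xi_iw_ix_i\Big\|\le Cn^{1-\epsilon/4}K .
\end{equation}
Suppose that \eqref{eq:noise} holds and $\theta\in W$, and take $\theta_0=\Psi(\theta)$. Equation \eqref{eq:radial} reads
\begin{equation}\label{eq:split}
\sum_{i\in J}r_i(q_i-1)+\sum_{i\notin J}(q_i-1)\log q_i=(\theta-\theta_0)^T\sum_{i\notin J}\xi_iw_ix_i .
\end{equation}

Assume that $r_i\ge1$ for all $i\in J$. Since $q_i\ge2$ on $J$, all terms on the left are nonnegative. Each is also at least $cw_i-C$, so their sum is at least $cnK-Cn$. By Lemma \ref{lem:design}(a), at least $n/2-|J|$ indices outside $J$ have $|q_i-1|\ge c\delta$, so the sum is also at least $cn$. A convex combination of these two bounds shows that it is at least $cnK$. This contradicts \eqref{eq:noise} and \eqref{eq:split}.

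Hence some $i\in J$ has $r_i<1$, and so $\varsigma_i\le C/w_i\le Cn^{\epsilon-1}/K$. On $G_n$ this forces $K\le K_*$. The bound $P(\varsigma\le t)\le Ct^\kappa$ and a union bound over $J$ give \eqref{eq:one}.

\medskip\noindent\emph{Step 3. Proof of (i).}
We have $\|x_i\|\ge c$ because $f_{0i}\ge c$. Hence $\operatorname{tr}H_1\ge cK$, and $H_1\succeq cI$ gives $\det H_1\ge cK$.

Let $\mathcal C$ be the convex cone generated by the $x_i$, and let $a\ge c$. If $K\le2a$, then $m$ lies in the convex body $\mathcal C\cap\{\|y\|\le Ca\}$. Since $\theta^Tm=1$ and $\theta^Ty\ge0$ on $\mathcal C$, the point $m-2\theta/\|\theta\|^2$ lies outside $\mathcal C$. So $m$ is within a bounded distance of the boundary of this body. An inner shell of a convex body has volume at most its thickness times the surface area, and here the surface area is at most $Ca^{p-1}$. Therefore
\[
\int_{\Omega\cap\{a\le K\le2a\}}\frac{\det H_2}{\det H_1}\,d\theta\le Ca^{p-2}.
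\]
Insert \eqref{eq:one} in \eqref{eq:area} and sum over dyadic $a\le K_*$. For $p=2$ this gives $V_n\le n^{-\kappa+O(\epsilon)}$. For $p\ge3$ it gives
\[
V_n\le n^{-\kappa+O(\epsilon)}K_*^{p-2-\kappa}=n^{(p-2)/\kappa-(p-1)+O(\epsilon)}.
\]
Both bounds tend to zero when $\epsilon$ is small.

\medskip\noindent\emph{Step 4. A matrix version of Step 2.}
Now let the model be quadratic and $\kappa>d/(d+1)$. With $\tilde U_i=(1,U_i^T)^T$, the vector $m$ lists the entries on and above the diagonal of
\[
M=n^{-1}\sum_iw_i\tilde U_i\tilde U_i^T .
\]
Let $M_1\ge\cdots\ge M_{d+1}\ge c$ be its eigenvalues, so that $K\le M_1\le CK$. Take $\epsilon\le1/(2d)$ so small that $K\le K_*$ implies $M_1\le n^{1/d}$. We claim that, for $K\le K_*$,
\begin{equation}\label{eq:several}
\pi(\theta)\le Cn^{2(d+1)\epsilon}(nM_1)^{-\kappa}\prod_{j=2}^{d+1}M_j^{-d}+O(n^{-\infty}).
\end{equation}

Put $y_i=(w_i/n)^{1/2}M^{-1/2}\tilde U_i$, so that $\sum_iy_iy_i^T=I$. The set $J'=\{i:\|y_i\|^2\ge n^{-\epsilon}\}$ has at most $(d+1)n^\epsilon$ elements, and $\sum_{i\notin J'}\|y_i\|^4\le(d+1)n^{-\epsilon}$. Apply Lemma \ref{lem:error}(c) to the entries of $\sum_{i\notin J'}\xi_iy_iy_i^T$. Except with probability $O(n^{-\infty})$, this gives
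\[
n^{-1}\sum_{i\notin J'}\xi_iw_i\tilde U_i\tilde U_i^T\succeq-M .
\]
For all $w,z>0$ we have $w\log(zw)\ge2w-e/z$. Taking $z=f_{0i}$ outside $J'$ and $z=z_i$ on $J'$, we get
\[
r_iw_i\ge\xi_iw_i+2w_i-C\quad(i\notin J'),\qquad r_iw_i\ge2w_i-C/\varsigma_i\quad(i\in J').
\]
If $\theta\in W$, then \eqref{eq:score} says that $\sum_ir_iw_i\tilde U_i\tilde U_i^T=0$. It follows that
\begin{equation}\label{eq:dominate}
M\preceq CI+\frac Cn\sum_{i\in J'}\varsigma_i^{-1}\tilde U_i\tilde U_i^T .
\end{equation}

Choose $i_1,i_2,\ldots\in J'$ successively. At each stage take the smallest error among the sites at distance at least $\varrho=n^{-3/(4d)}$ from all those already chosen, and stop if there is no such site. Let $v$ be a unit vector orthogonal to the vectors $\tilde U_{i_l}$ chosen before stage $j$. Every $i\in J'$ either satisfies $|v^T\tilde U_i|\le\varrho$ or is still available at stage $j$. On $G_n$, the minimax principle and \eqref{eq:dominate} give
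\[
M_j\le C+Cn^{\epsilon-1}\big(\varrho^2n^{1/\kappa}+\varsigma_{i_j}^{-1}\big)\le C+Cn^{\epsilon-1}\varsigma_{i_j}^{-1},
\]
where we used $1/\kappa<1+1/d$. The term $\varsigma_{i_j}^{-1}$ is absent if the selection has stopped. Hence there is a constant $C_1\ge1$ such that $M_j\ge C_1$ implies that $i_j$ exists and $\varsigma_{i_j}\le Cn^{\epsilon-1}/M_j$.

Let $k$ be the number of eigenvalues that are at least $C_1$. If $k\le1$, then \eqref{eq:several} follows from \eqref{eq:one}. Otherwise take a union bound over the at most $Cn^{k\epsilon}$ tuples of $k$ sites in $J'$ that are $\varrho$-separated. Their separation in the original coordinates is at least $cn^{1/(4d)}$, so Assumption \ref{as:error}-(2) yields
\[
\pi(\theta)\le Cn^{2k\epsilon}\prod_{j=1}^k(nM_j)^{-\kappa}+O(n^{-\infty}).
\]
For $2\le j\le k$ we have $1\le M_j\le n^{1/d}$, so $(nM_j)^{-\kappa}\le M_j^{-(d+1)\kappa}\le M_j^{-d}$. For $j>k$ we have $M_j^{-d}\ge c$. This proves \eqref{eq:several}.

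\medskip\noindent\emph{Step 5. Proof of (ii).}
The matrix $M$ is a principal submatrix of $H_1$. As $H_1\succeq cI$, its Schur complement is also at least $cI$. Thus $\det H_1\ge c\prod_jM_j$.

In terms of ordered eigenvalues, Lebesgue measure on symmetric matrices has density
\[
C\prod_{j<l}(M_j-M_l)\le C\prod_jM_j^{d+1-j}.
\]
Use \eqref{eq:several} when $K\le K_*$ and \eqref{eq:one} when $K>K_*$. Then \eqref{eq:area} gives
\[
V_n\le n^{-\kappa+O(\epsilon)}\int_c^{CK_*}M_1^{d-1-\kappa}\,dM_1\prod_{j=2}^{d+1}\int_c^\infty M_j^{-j}\,dM_j\le n^{d/\kappa-(d+1)+O(\epsilon)} .
\]
This tends to zero when $\epsilon$ is small. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:many}}

It suffices to prove the theorem with $O(\epsilon)$ in place of $\epsilon$, for all small $\epsilon$. Fix a closed ball $B\subset R_0$ and put
\[
t_0=h/n,\qquad t=t_0n^{-(d+5)\epsilon},\qquad \rho=hn^\epsilon,\qquad\rho_0=h\log^2n .
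\]
For suitable $i$ we minimize $L_n$ subject to $f_i\le t$ and show that the constraint is inactive.

\medskip\noindent\emph{Step 1. Choice of sites.}
Call $i$ a \emph{candidate} if $U_i\in B$ and $\varsigma_i\le t/(e\max f_0)$. Then $z_i\le t/e$. Call a candidate an \emph{anchor} if no other site is within $hn^{-\epsilon}$ of it, and every other site within $\rho$ of it has $\varsigma_j>t_0$.

The expected number of candidates is of order $nt^{\kappa_0}$, which grows like a power of $n$ when $\epsilon$ is small. By Assumption \ref{as:tail}, the expected number of pairs within distance $\rho$ whose errors are both at most $t_0$ is at most
\[
Cn^{1+d\epsilon}t_0^{\kappa_1}=o(nt^{\kappa_0}),
\]
again for small $\epsilon$. For more distant pairs, probabilities factorize up to $O(n^{-\infty})$. The number of candidates therefore has variance $O(nt^{\kappa_0})$.

The expected number of candidates with a neighbor within $hn^{-\epsilon}$ is $O(n^{1-d\epsilon}t^{\kappa_0})$. By the inequalities of Chebyshev and Markov, there are at least $cnt^{\kappa_0}$ anchors with probability tending to one.

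\medskip\noindent\emph{Step 2. The constrained minimizers are strongly convex surfaces.}
For $U_i\in B$, let $\theta^{(i)}$ minimize $L_n$ over $\{\theta\in\Theta_n:f_i\le t\}$. This set contains the surface $t+\|u-U_i\|^2$, and on $D_n$ the minimum is attained. Write the minimizing surface as
\[
f(U_i+v)=f_i+b^Tv+v^TAv .
\]
We claim that, with probability tending to one, all these minimizers satisfy
\begin{equation}\label{eq:convex}
\|\theta^{(i)}\|\le C,\qquad A\succeq cI,\qquad L_n(\theta^{(i)})\ge n(\sigma^2+c).
\end{equation}

Let $A'$ be a fixed positive definite matrix, which is a multiple of $I$ in the isotropic model. The surface $t+(u-U_i)^TA'(u-U_i)$ is feasible. By Lemma \ref{lem:design}(b), on $D_n\cap G_n$ its residuals satisfy
\begin{equation}\label{eq:fourth}
n^{-1}\sum_jr_j^4\le C_{A'}.
\end{equation}
In particular $L_n(\theta^{(i)})\le Cn$, so $\|\theta^{(i)}\|\le C$ by Lemma \ref{lem:apriori}.

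With $r^2=+\infty$ where $f\le0$, define $\mathcal L(f)=\E r^2$ and $\mathcal L_k(f)=\E\min(r^2,k)$. If $f>0$ almost everywhere, then $\mathcal L(f)=\sigma^2+\int\log^2(f/f_0)\phi$. By Lemma \ref{lem:error}(a) and a diagonal argument, there are events $E_n\subset D_n\cap G_n$ with $P(E_n)\to1$ and the following property. Along any sequence of outcomes in $E_n$, for each integer $k$, the average $n^{-1}\sum_j\min(r_j^2,k)$ converges to $\mathcal L_k$ uniformly on bounded sets of parameters.

Suppose that \eqref{eq:convex} does not hold on $E_n$ for any $c>0$ and all large $n$. Then there is a subsequence of outcomes and indices with $U_i\to u_*\in B$ and $f\to f_*$, along which either the Hessian of $f_*$ is not positive definite or $\limsup L_n(\theta^{(i)})/n\le\sigma^2$. We have $f_*(u_*)=0$. Use
\[
\min(r^2,k)\le r^2\le\min(r^2,k)+r^4/k
\]
together with \eqref{eq:fourth}, and let $n$ and then $k$ tend to infinity. For every $A'$ as above, this gives
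\begin{equation}\label{eq:limit}
\mathcal L(f_*)\le\liminf L_n(\theta^{(i)})/n\le\mathcal L\big((u-u_*)^TA'(u-u_*)\big)<\infty .
\end{equation}
Since $f_*\ne f_0$, we have $\mathcal L(f_*)>\sigma^2$. This excludes the second alternative.

By \eqref{eq:limit}, $f_*>0$ almost everywhere. As $u_*$ is an interior zero, $f_*(u)=(u-u_*)^TA_*(u-u_*)$ with $A_*\succeq0$ and $A_*\ne0$. In the isotropic model, and when $d=1$, this means that $A_*$ is positive definite.

In the quadratic model with $d\in\{2,3\}$, suppose that $A_*$ is singular. Then $f_*$ vanishes quadratically on an affine subspace through $u_*$ of positive dimension and codimension at most two. Hence $\int\|u-u_*\|^2f_*^{-1}\phi=\infty$. For $a>0$, put $f^a=f_*+a\|u-u_*\|^2$. Since $w\log(f_0w)\ge w-C$,
\[
\frac{d}{da}\mathcal L(f^a)=2\int\frac{\log(f^a/f_0)}{f^a}\|u-u_*\|^2\phi\le C-2\int\frac{\|u-u_*\|^2}{f^a}\phi .
\]
The right side tends to $-\infty$ as $a\downarrow0$, and $\mathcal L(f^a)\to\mathcal L(f_*)$ by dominated convergence. So $\mathcal L(f^a)<\mathcal L(f_*)$ for small $a$, contrary to \eqref{eq:limit}. This excludes the first alternative and proves \eqref{eq:convex}.

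Put $v_j=U_j-U_i$. By Lemma \ref{lem:design}(c), some site has $\|v_j\|\le4\rho_0$ and $b^Tv_j\le-\rho_0\|b\|$. At that site $0<f_j\le t-\rho_0\|b\|+C\rho_0^2$. Since $t\le\rho_0^2$, we conclude that
\begin{equation}\label{eq:slope}
\|b\|\le C\rho_0,\qquad\text{and hence}\qquad f_j\ge c\|v_j\|^2>t\quad\text{if }\|v_j\|\ge\rho .
\end{equation}

\medskip\noindent\emph{Step 3. At an anchor the constraint is inactive.}
Let $i$ be an anchor and suppose that $f_i=t$. Put $F_j=r_jw_j$. The Lagrange condition is $\sum_jF_jx_j=\lambda x_i$ with $\lambda\ge0$. Also $F_i\le-1/t$, because $z_i\le t/e$.

Call $j\ne i$ a \emph{contact} if $f_j\le v_j^TAv_j/2$. For a contact, \eqref{eq:convex} gives
\[
b^Tv_j\le-\tfrac12v_j^TAv_j\le-c\|v_j\|^2\le-\zeta,\qquad \zeta:=ch^2n^{-2\epsilon}.
\]
In particular $\|v_j\|\le C\|b\|\le\rho$. The numbers $T_j=1+b^Tv_j/\zeta$ are the values of an affine function, which belongs to the model, and $T_i=1$. Therefore
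\begin{equation}\label{eq:balance}
\sum_{j\ne i}F_jT_j=\lambda-F_i\ge1/t=n^{(d+5)\epsilon}/t_0 .
\end{equation}
By \eqref{eq:slope} and $\|v_j\|\ge hn^{-\epsilon}$, we have $|T_j|\le n^{3\epsilon}\|v_j\|/h$ for all $j\ne i$.

At a contact, $T_j\le0$ and $F_j=r_je^{r_j}/z_j\ge-1/z_j\ge-C/t_0$. There are at most $Cn^{d\epsilon}$ contacts, so
\begin{equation}\label{eq:contact}
\sum_{j\text{ contact}}F_jT_j\le Cn^{(d+4)\epsilon}/t_0 .
\end{equation}
At any other $j\ne i$, we have $c\|v_j\|^2\le f_j\le C$, and hence $|r_j|\le C\log n$. Thus
\begin{equation}\label{eq:noncontact}
|F_j|\le\frac{C\log n}{\|v_j\|^2},\qquad|F_jT_j|\le\frac{Cn^{3\epsilon}\log n}{h\|v_j\|}.
\end{equation}
Applying Lemma \ref{lem:design}(c) to the ball of radius $\rho_0$ and to dyadic shells gives
\[
\sum_{j\ne i}\|v_j\|^{-1}\le C(\log n)^{2d}n^\epsilon/h+Cn\log n\le n^{1+2\epsilon}.
\]
The left side of \eqref{eq:balance} is therefore at most $C(n^{(d+4)\epsilon}+n^{5\epsilon}\log n)/t_0$, a contradiction. So $f_i<t$, and $\theta^{(i)}$ is a local minimizer of $L_n$ on $\Theta_n$.

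\medskip\noindent\emph{Step 4. Counting.}
By \eqref{eq:slope}, two anchors with the same minimizer are within distance $\rho$ of each other. Each minimizer thus comes from at most $Cn^{d\epsilon}$ anchors. The number of distinct local minimizers is at least
\[
cn^{1-d\epsilon}t^{\kappa_0}=n^{1-\kappa_0(d+1)/d-O(\epsilon)} .
\]
The gap in values follows from \eqref{eq:convex} and $\min L_n\le L_n(\theta_0)=n(\sigma^2+o_p(1))$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:sphere}}

We follow the preceding proof with the points $\omega_j=\omega(U_j)$ as sites, the whole sphere as $B$, and
\[
h=n^{-1/2},\qquad t_0=1/n,\qquad t=n^{-1-7\epsilon}.
\]
Lemma \ref{lem:design}(c) holds for spherical caps, by the same proof. Put $v=\omega-\omega_i$. Since $\|v\|^2=2(1-\omega_i^T\omega)$, every surface in the model has the form $f_i+b^Tv+a\|v\|^2$ with $b\perp\omega_i$. A nonzero affine function that is nonnegative on the sphere and vanishes at $\omega_*$ is a positive multiple of $\|\omega-\omega_*\|^2$. Step 2 therefore applies as in the isotropic model, and gives \eqref{eq:convex} with $A=aI$, as well as \eqref{eq:slope}.

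Let $\Pi$ be the orthogonal projection onto $\omega_i^\perp$. In Step 1 we require in addition of an anchor that the two vectors
\begin{equation}\label{eq:cancel}
\sum_{\|v_j\|>\rho}\frac{\Pi v_j}{\|v_j\|^2},\qquad\sum_{\|v_j\|>\rho}\frac{(\xi_j-\log\|v_j\|^2)\,\Pi v_j}{\|v_j\|^2}
\end{equation}
have norm at most $n^{1/2+\epsilon}$. Given $(\omega_i,\varsigma_i)$, each is a sum of $n-1$ independent terms. These terms have mean zero by rotational symmetry, and their second moments are $O(\log^3n)$. The new requirement fails with conditional probability $o(1)$, so the count of anchors is unchanged.

It remains to contradict \eqref{eq:balance}. By \eqref{eq:contact} and \eqref{eq:noncontact}, the at most $Cn^{2\epsilon}$ other sites within $\rho$ contribute at most $Cn^{1+6\epsilon}\log n$. Since $\|b\|/\zeta\le n^{1/2+3\epsilon}$, the remaining sites contribute at most
\begin{equation}\label{eq:far}
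\sum_{\|v_j\|>\rho}|F_j|+n^{1/2+3\epsilon}\Big\|\sum_{\|v_j\|>\rho}F_j\Pi v_j\Big\| .
\end{equation}
Dyadic shells give $\sum_{\|v_j\|>\rho}\|v_j\|^{-2}\le Cn\log n$, so the first term is $O(n\log^2n)$.

In the second term, $F_j=(\xi_j-\log f_j)/f_j$. The numbers $f_j$ and $a\|v_j\|^2$ both lie in $[c\|v_j\|^2,C]$, and they differ by at most $\rho\|v_j\|$. Replacing the first by the second changes $F_j\Pi v_j$ by at most $C\rho(\log n)\|v_j\|^{-2}$. The total change is $O(n^{1/2+\epsilon}\log^2n)$. After this replacement, the sum is a linear combination of the vectors in \eqref{eq:cancel} with bounded coefficients.

Thus \eqref{eq:far} is $O(n^{1+4\epsilon}\log^2n)$, and the left side of \eqref{eq:balance} is $o(n^{1+7\epsilon})=o(1/t)$. This is the required contradiction. Step 4 now gives $n^{1-\kappa_0-O(\epsilon)}$ local minimizers with the stated gap. \hfill$\square$

\end{document}
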